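\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{\roman*)}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\MS}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\T}{{\intercal}}
\newcommand{\eps}{\varepsilon}
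\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\CP}{CP}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Autocovariances of cone valued MCARMA]{The regular autocovariances of strictly cone valued causal MCARMA processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which autocovariance functions remain available when a multivariate continuous-time autoregressive moving-average (MCARMA) process has to be causal and to take values in a proper convex cone, such as the positive semi-definite matrices. We give a necessary and sufficient criterion for spectral densities that are non-singular at every frequency (and, after rescaling, at infinity), for kernels that start into and stay in the interior of the cone, and for L\'evy noise of unrestricted dimension. It consists of strict complete positivity, a condition at high frequencies and a condition at large lags. None of the three can be dropped, and the degree of the spectral density does not bound the order of the model.

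We then take up a question left open by Benth and Karbach: can a non-causal cone valued model be replaced by a causal one with the same first and second moments? A non-negative CARMA process can be replaced by a finite sum of independent causal ones if its spectral density has no zeros and its kernel is positive on arbitrarily long intervals. A positive semi-definite well-balanced Ornstein--Uhlenbeck process with Lyapunov drift has no replacement if its noise covariance is non-singular and two eigenvalues of its drift matrix have different real parts.
\end{abstract}

\maketitle

\section{Introduction}

An MCARMA process~\cite{Bro01,MS07,SS12} is a moving average
\begin{align}\label{eq:MA}
  X_t=\int_{\R}G(t-s)\D L_s,\qquad t\in\R,
\end{align}
of a L\'evy process $L$ whose kernel $G$ has a rational Fourier transform. It is causal if $G$ vanishes on $(-\infty,0)$. For square-integrable $L$ the autocovariance function $\Gamma(h)=\Cov(X_{t+h},X_t)$ has a rational spectral density. By the classical spectral factorization theorem~\cite{You61}, every rational spectral density belongs to a causal model. This freedom is the main reason for using (M)CARMA processes in place of Ornstein--Uhlenbeck (OU) processes in stochastic volatility models~\cite{BNS01,BL13,BK23}. But a spot variance must be non-negative and a spot covariance must be positive semi-definite, and the classical theorem ignores these constraints.

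The literature on positivity starts from a given kernel. Tsai and Chan~\cite{TC05} and Nielsen and Rohde~\cite{NR20} give criteria for univariate processes. Benth and Karbach~\cite{BK23} treat general cones by means of complete monotonicity of the transfer function, and~\cite{BKK25} passes to Banach spaces. Positive realization theorems such as O'Cinneide's~\cite{OC90} also concern a given kernel. These results do not determine the attainable autocovariances, because a spectral density has infinitely many causal rational factors, of arbitrarily high order. The closest earlier result that we know is due to Pigorsch and Stelzer~\cite{PS09}, who describe the covariance matrices of diagonal matrix subordinators through completely positive matrices. Completely positive functions of two variables appear in optimization~\cite{DDFV16} and in the study of non-centred moments of non-negative random fields~\cite{EL26}. We are not aware of a description of the attainable autocovariances even for the cone $\R_+$.

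Our main result, Theorem~\ref{thm:main}, is a spectral factorization theorem for an arbitrary proper cone $\cK$. It applies to \emph{regular} autocovariances, meaning that the rational spectral density $\widehat\Gamma$ is positive definite everywhere and $\omega^{2r}\widehat\Gamma(\omega)$ has a positive definite limit $S$ for some $r$. We call a causal model \emph{strictly} $\cK$-valued if it is driven by independent subordinators through kernels that start into and stay in the interior of $\cK$. A regular $\Gamma$ belongs to such a model if and only if
\begin{itemize}
\item the matrices $(\Gamma(t_i-t_j))_{i,j}$ are completely positive over $\cK$, in a strict sense;
\item $S$ is an interior point of the completely positive cone over $\cK$;
\item $\Gamma(h)$ is a finite sum of terms $k(h)x^\T$, where $x\in\Int\cK$ and the exponential polynomial $k$ eventually decreases in $\cK$ up to a constant factor.
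\end{itemize}
On $\R_+$ the second condition is empty, and the third says that $\Gamma(h')\le C\,\Gamma(h)$ for $h'\ge h$ and large $h$. We also identify the locally uniform limits of the attainable autocovariances (Proposition~\ref{prop:closure}), and we exhibit CARMA$(4,3)$ autocovariances whose non-negative causal models need arbitrarily high order (Example~\ref{ex:order}).

The last two conditions separate causal from non-causal models. The main example of~\cite{BK23} is the positive semi-definite well-balanced OU process, which is non-causal. Its authors remark in~\cite[Section~4.3]{BK23}, with reference to~\cite{BL21}, that a causal process with the same second order structure could replace it, provided that this process is again positive semi-definite. We show that no such process exists, of any order and with any noise, if the drift is $x\mapsto ax+xa^\T$, two eigenvalues of $a$ have different real parts, and the noise covariance is non-singular (Theorem~\ref{thm:wb}). In dimension one the answer is positive whenever the spectral density has no zeros and the kernel is positive on arbitrarily long intervals (Theorem~\ref{thm:scalar}).

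Our results have two limits. As in~\cite{SS12}, the dimension of $L$ may differ from that of $X$, and we do not bound it. On $\R_+$ our exact models are therefore finite sums of independent CARMA processes. Moreover, for non-regular spectra and for kernels that touch the boundary of $\cK$, we obtain a characterization only up to an arbitrarily small OU component (Corollary~\ref{cor:degenerate}).

\subsection{Layout of the article}
Section~\ref{sec:prelim} introduces the models and the constraints that all of them obey. Section~\ref{sec:main} contains the factorization theorem, its proof and examples. Section~\ref{sec:subst} deals with non-causal models. The statements of Section~\ref{sec:prelim} are proved in the appendix.

\subsection{Notation}
The letters $c$ and $C$ denote positive constants that may change from line to line.

\paragraph{\textbf{Cones}}
Throughout, $\cK\subset\R^n$ is a proper cone: it is closed and convex, has interior points, and $\cK\cap(-\cK)=\{0\}$. Its dual cone is $\cK^*$. We write $x\le y$ if $y-x\in\cK$, and $\pm x\le y$ if $x\le y$ and $-x\le y$. The latter implies $|x|\le C|y|$. We fix $z\in\Int\cK$ such that $\pm x\le|x|z$ for all $x$. The space $\MS_d$ of symmetric matrices with the trace inner product is identified with $\R^{d(d+1)/2}$, and $\MS_d^+$ is its positive semi-definite cone.

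\paragraph{\textbf{Convolutions}}
For a real vector- or matrix-valued function or measure $f$ we put $\widetilde f(t)=f(-t)^\T$ and $\widehat f(\omega)=\int\E^{-\I\omega t}f(t)\D t$, and
\[
  [f]=f*\widetilde f,\qquad\text{that is,}\qquad [f](h)=\int_\R f(u+h)f(u)^\T\D u .
\]
Translating $f$ does not change $[f]$. The Dirac measure at $t$ is $\delta_t$, and $\delta=\delta_0$. The norm $\norm{f}_\mu=\int\E^{\mu|t|}|f(t)|\D t$ is submultiplicative for convolution.

\paragraph{\textbf{Rational kernels}}
Let $\cE$ be the class of real functions that vanish on $(-\infty,0)$ and whose entries on $[0,\infty)$ are linear combinations of terms $t^l\E^{\lambda t}$ with $\Re\lambda<0$. A \emph{rational kernel} is a function $f_1(t)+f_2(-t)$ with $f_1,f_2\in\cE$. These are the square-integrable functions with rational Fourier transform. For $u\ge0$ we define $\sigma_uf\in\cE$ by $\sigma_uf(t)=f(t+u)$, $t\ge0$. For $f_1,\dots,f_N\in\cE$, the span $\cF(f_1,\dots,f_N)$ of all $\sigma_uf_j$ is finite-dimensional. It is invariant under the shifts $\sigma_u$ and under differentiation on $(0,\infty)$.

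\section{Cone valued MCARMA processes and complete positivity}\label{sec:prelim}

In this section we reduce the problem to a deterministic one and collect necessary conditions. The proofs are in Appendix~\ref{app}.

\begin{definition}
Let $L$ be a square-integrable two-sided L\'evy process in some $\R^{n'}$ and $G$ an $n\times n'$ rational kernel. We call~\eqref{eq:MA} an \emph{MCARMA process}. It is \emph{causal} if $G\in\cE$, and \emph{$\cK$-valued} if $X_0\in\cK$ almost surely.

An $\R^n$-valued $g\in\cE$ is \emph{strict} if $g(t)\in\Int\cK$ for all $t>0$ and the first non-zero Taylor coefficient of $g$ at $0+$ lies in $\Int\cK$. A causal MCARMA process is \emph{strictly $\cK$-valued} if the columns of $G$ are strict and the components of $L$ are independent subordinators.
\end{definition}

Causal processes in this sense are the outputs of stable state space models, and hence MCARMA processes in the usual sense by~\cite[Corollary~3.4]{SS12}.

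\begin{proposition}\label{prop:sums}
\begin{enumerate}
\item The autocovariance of a $\cK$-valued MCARMA process with kernel $G$ is a finite sum $\sum_j[g_j]$ with $\cK$-valued kernels of the form $g_j=Gx_j$, $x_j\in\R^{n'}$.
\item The non-zero autocovariances of strictly $\cK$-valued causal MCARMA processes are exactly the finite sums $\sum_j[g_j]$ with strict $g_j$. Each of them can be combined with any mean in $\Int\cK$.
\end{enumerate}
\end{proposition}

For a closed convex cone $\cW$ in a Euclidean space, let $\CP(\cW)$ be the set of finite sums $\sum_jx_jx_j^\T$ with $x_j\in\cW$. It is a closed convex cone of symmetric matrices, because it is generated by a compact set of matrices with trace one. For an orthant it is the usual completely positive cone.

\begin{definition}
A function $H\colon\R^2\to\R^{n\times n}$ is \emph{completely positive} (over $\cK$) if the block matrix $(H(t_i,t_j))_{i,j\le N}$ lies in $\CP(\cK^N)$ for all $N$ and $t_1,\dots,t_N$. A function $\Gamma\colon\R\to\R^{n\times n}$ is completely positive if $\Gamma(t-s)$ is. It is \emph{strictly completely positive} if for every $u\in C_c^\infty(\R;\R^n)$ there is $b>0$ such that $\Gamma(t-s)+b\,u(t)u(s)^\T$ is completely positive.
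\end{definition}

Strict complete positivity implies complete positivity (take $u=0$), and it is preserved when a completely positive function is added. Part~i) of the next lemma is a version of the descriptions of the interior in~\cite{DS08,Dic10}.

\begin{lemma}\label{lem:cp}
\begin{enumerate}
\item $S\in\Int\CP(\cK)$ if and only if $S=VV^\T$ for a matrix $V$ of rank $n$ with columns in $\Int\cK$.
\item If $g\in L^2(\R;\R^n)$ is $\cK$-valued, then $[g]$ is completely positive. If moreover $g$ is continuous with values in $\Int\cK$ on arbitrarily long intervals, then $[g]$ is strictly completely positive.
\end{enumerate}
\end{lemma}

We call an $\R^n$-valued function $k$ \emph{almost decreasing} if there are $C$ and $h_0$ with
\begin{align}\label{eq:ad}
  0\le k(h')\le C\,k(h)\qquad\text{for all }h'\ge h\ge h_0 .
\end{align}
A $\cK$-valued kernel need not have this property, but the following lemma shows that averages of its shifts do.

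\begin{lemma}\label{lem:dom}
Let $g\in\cE$ be $\cK$-valued, and let $\phi\ge0$ be a bounded measurable function on $[0,\infty)$ that does not vanish almost everywhere. Then there is $C$ such that
\[
  g(h+v)\le C\int_0^\infty\phi(u)\,g(h+u)\D u\qquad\text{for all }h,v\ge0 .
\]
\end{lemma}

\begin{proposition}\label{prop:nec}
The autocovariance $\Gamma$ of a $\cK$-valued MCARMA process is completely positive. Moreover:
\begin{enumerate}
\item If the process is causal and $S=\lim_{|\omega|\to\infty}\omega^{2r}\widehat\Gamma(\omega)$ exists for an integer $r\ge1$, then $S\in\CP(\cK)$.
\item If the process is causal and $y\in\cK^*$, then there is $C$ such that $|y^\T\Gamma(h')|\le C\,y^\T\Gamma(h)y$ for all $h'\ge h\ge0$.
\item If $\cK=\R_+$, then $\Gamma$ is almost decreasing, whether or not the process is causal.
\end{enumerate}
\end{proposition}

\section{Spectral factorization on cones}\label{sec:main}

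We state the main theorem and prove its easier half in Section~\ref{sec:statement}. The kernels are constructed in Section~\ref{sec:constr}, and Section~\ref{sec:conseq} contains consequences and examples.

\subsection{The main result}\label{sec:statement}

\begin{definition}\label{def:regular}
A continuous integrable autocovariance function $\Gamma$ is \emph{regular} if $\widehat\Gamma$ is rational, $\widehat\Gamma(\omega)$ is positive definite for all $\omega\in\R$, and for some integer $r\ge1$ the limit $S=\lim_{|\omega|\to\infty}\omega^{2r}\widehat\Gamma(\omega)$ exists and is positive definite.
\end{definition}

An MCARMA$(p,q)$ process with non-singular noise covariance is regular, with $r=p-q$, if its moving-average polynomial has rank $n$ on the imaginary axis and has a leading coefficient of rank $n$. For $n=1$, regularity only asks that the rational function $\widehat\Gamma$ has no real zero. For $\mu>0$ we put
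\[
  m_\mu(t)=\frac{\mu^rt^{r-1}\E^{-\mu t}}{(r-1)!}\mathbf 1_{t\ge0},\qquad M_\mu=[m_\mu],\qquad\text{so that}\qquad \widehat M_\mu(\omega)=\Big(1+\frac{\omega^2}{\mu^2}\Big)^{-r}.
\]

\begin{theorem}\label{thm:main}
Let $\Gamma$ be regular, with $r$ and $S$ as in Definition~\ref{def:regular}. Then $\Gamma$ is the autocovariance of a strictly $\cK$-valued causal MCARMA process, of some order and noise dimension, if and only if the following conditions hold.
\begin{enumerate}[label=\textup{(C\arabic*)}]
\item $\Gamma$ is strictly completely positive.
\item $S\in\Int\CP(\cK)$.
\item There are $x_1,\dots,x_N\in\Int\cK$ and almost decreasing $k_1,\dots,k_N\in\cE$ such that $\Gamma(h)=\sum_jk_j(h)x_j^\T$ for $h\ge0$.
\end{enumerate}
The equivalence remains true if \textup{(C1)} is replaced by
\begin{itemize}
\item[\textup{(C1$'$)}] $\Gamma-M_\mu\,xx^\T$ is completely positive for some $\mu>0$ and $x\in\Int\cK$.
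\end{itemize}
\end{theorem}

\begin{proof}[Proof that \textup{(C1)--(C3)} are necessary]
Let $\Gamma=\sum_j[g_j]$ with strict $g_j$. Lemma~\ref{lem:cp}~ii) gives (C1). We have $(\I\omega)^{r_j}\widehat g_j(\omega)\to\xi_j$ for some $r_j\ge1$ and $\xi_j\in\Int\cK$. Hence $r=\min_jr_j$ and $S=\sum_{r_j=r}\xi_j\xi_j^\T$. Since $S$ is non-singular, Lemma~\ref{lem:cp}~i) gives (C2).

It suffices to prove (C3) for $[g]$ with a single strict $g$. Fix a norm on $\cF=\cF(g)$. Call $k\in\cF$ \emph{dominant} if there is $C$ such that $\pm f(h)\le C\norm{f}k(h)$ for all $f\in\cF$ and $h\ge0$. The dominant elements form an open set, which is stable under adding $\cK$-valued elements of $\cF$. They are almost decreasing, because $\{\sigma_uk:u\ge0\}$ is bounded in $\cF$.

Choose a basis $x_1,\dots,x_n$ of $\R^n$ in $\Int\cK$ with sum $g(1)$. The coordinates $\phi_i(u)$ of $g(u)$ in this basis are positive on an interval $J$ around $1$, and
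\[
  [g](h)=\sum_{i=1}^nk_i(h)x_i^\T+\int_{(0,\infty)\setminus J}\sigma_ug(h)\,g(u)^\T\D u,\qquad k_i=\int_J\phi_i(u)\,\sigma_ug\D u ,
\]
for $h\ge0$. As $\cF$ has a basis of shifts of $g$, Lemma~\ref{lem:dom} shows that the $k_i$ are dominant. The remaining integral lies in the finite-dimensional space $\cF\otimes\R^n$. It is a limit of finite sums $\sum_lc_l(\sigma_{u_l}g+\eta k_1)g(u_l)^\T$ with $c_l,u_l,\eta>0$, and these sums have the form required in (C3). The approximation error equals $\sum_if_ix_i^\T$ with $f_i\in\cF$ as small as we wish, so that $k_i+f_i$ is still dominant.
\end{proof}

\subsection{Construction of the kernels}\label{sec:constr}
In this subsection $\Gamma$ is regular and satisfies (C1)--(C3). The plan is as follows. We find an autocovariance $U$ all of whose small rational perturbations are attainable. It then suffices to approximate $\Gamma-\eps U$ by attainable functions, for some $\eps>0$. To this end we cut $\Gamma$ off at lags of order $T$. The part that is cut off can be approximated after adding $CT^{-2}U$, while (C1) yields a gain of $cT^{-1}U$. The use of a cut-off with a quadratic error is borrowed from the IMS localization formula~\cite{Sim83}.

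\subsubsection*{Choice of the parameters}
Let $h_0\ge1$ be such that~\eqref{eq:ad} holds for all $k_j$ in (C3), and put $k=\sum_jk_j$. Then $k(h_0)\in\Int\cK$. Otherwise some $y\in\cK^*\setminus\{0\}$ would annihilate all $k_j(h)$ for $h\ge h_0$, hence for $h\ge0$ by analyticity, although $\Gamma(0)$ is positive definite.

Each derivative of $k_j$ is a linear combination of shifts of $k_j$, so that $\pm k_j^{(i)}\le Ck$ on $[h_0,\infty)$ for $i\le2r$. In particular $k'\ge-\mu_0k$ there for some $\mu_0\ge1$. We keep $k$, but replace $k_j$ by $k_j+\eta k$ and $x_j$ by $x_j-\frac{\eta}{1+N\eta}\sum_ix_i$. This does not change $\sum_jk_jx_j^\T$, and for small $\eta>0$ the new $x_j$ lie in $\Int\cK$. On $[h_0,\infty)$ we now have
\begin{align}\label{eq:k}
  k_j\ge\eta k,\qquad \pm k_j^{(i)}\le Ck\quad(0\le i\le2r),\qquad k(h)\ge c\,\E^{-\mu_0h}z .
\end{align}
The matrix $V=(x_1,\dots,x_N)$ has rank $n$, again because $\Gamma(0)$ is non-singular.

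Fix $\chi\in C_c^\infty(\R)$ with $\chi\ge0$, $\int\chi^2=1$ and $\chi=1$ near $0$. For $T\ge1$ set
\[
  \chi_T=T^{-1/2}\chi(\cdot/T),\qquad\kappa_T=[\chi_T],\qquad\psi_T=1-\kappa_T,\qquad\theta_T(h)=\min\Big\{1,\frac{(1+h)^2}{T^2}\Big\}.
\]
From now on, constants do not depend on $T$. We have $\kappa_T=[\chi](\cdot/T)$. The function $[\chi]$ is smooth, even and compactly supported, with $[\chi](0)=1$, $[\chi]''(0)<0$ and $[\chi](h)<1$ for $h\ne0$. Therefore
\begin{align}\label{eq:psi}
  |\psi_T^{(i)}|\le C\theta_T\ \text{ on }[0,\infty)\quad(0\le i\le2r),\qquad\psi_T\ge c\,\theta_T\ \text{ on }[1,\infty).
\end{align}

For $\mu>\mu_0$ let $\Lambda=(1-\mu^{-2}\mathrm d^2/\mathrm dh^2)^r$, so that $\Lambda M_\mu=\delta$. By~\eqref{eq:k}, \eqref{eq:psi} and Leibniz' rule, $\pm(\Lambda-1)(\psi_Tk_j)\le C\mu^{-2}\theta_Tk$ on $[h_0,\infty)$, with $C$ independent of $\mu$. We fix $\mu$ so large that $\Lambda(\psi_Tk_j)\ge2c_0\theta_Tk$ on $[h_0,\infty)$ for some $c_0>0$ and all $j$ and $T$. We write
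\[
  m=m_\mu,\qquad M=M_\mu,\qquad U=M\,VV^\T,\qquad\Gamma_a=\Gamma-aU .
\]
On $[h_0,\infty)$ the function $M$ and its derivatives are $O(\E^{-\mu_0h})$. By~\eqref{eq:k}, regularity and (C2), we can thus fix $a_0>0$ such that for $0\le a\le a_0$
\begin{gather}
  c_0\theta_Tk\le\Lambda\big(\psi_T(k_j-aMx_j)\big)\le C\theta_Tk\quad\text{on }[h_0,\infty),\label{eq:a1}\\
  \widehat\Gamma_a\text{ is positive semi-definite},\qquad\mu^{-2r}S-aVV^\T\in\CP(\cK).\label{eq:a2}
\end{gather}

\subsubsection*{A cone of approximable autocovariances}
Let $\cY$ be the space of functions $Y=M*(B\delta+E)$, where $B=B(Y)$ is a symmetric matrix and $E=\widetilde E$ is integrable. Thus $\Lambda Y=B\delta+E$. We put
\[
  \norm{Y}=|B|+\norm{E}_\mu\in[0,\infty],
\]
and we call $Y$ \emph{rational} if $E$ is a rational kernel. If $\norm{Y_i-Y}\to0$, then $Y_i\to Y$ uniformly. The function $\Gamma_a$ is a rational element of $\cY$ with $B(\Gamma_a)=\mu^{-2r}S-aVV^\T$, although its norm may be infinite.

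Let $\cR\subset\cY$ be the set of finite sums of functions $[g]$, where $g$ is strict and of the form $g=m*(x\delta+q)$ with $x\in\R^n$ and $q\in\cE$. The elements of $\cR$ are rational. We want to show that $\Gamma\in\cR$. Define
\[
  \cC=\Big\{Y\in\cY:\ \inf_{R\in\cR}\norm{Y-R}=0\Big\}.
\]
This is a convex cone, it is closed under $\norm{\cdot}$-convergence, and it contains $U$.

We use two elementary facts. First, $m(t-u)\le\E^{\mu u}m(t)$ for $u\ge0$. Hence
\begin{align}\label{eq:mq}
  |m*q(t)|\le m(t)\int_0^t\E^{\mu u}|q(u)|\D u\le m(t)\norm{q}_\mu,\qquad t\ge0,
\end{align}
if $q$ vanishes on $(-\infty,0)$. In particular, a kernel $g=m*(x\delta+q)$ with $q\in\cE$ satisfies $g(t)/m(t)\to x$ as $t\downarrow0$. It is therefore strict as soon as $g\ge\eta mz$ for some $\eta>0$.

Second, let $f$ be continuous on $[0,\infty)$ and equal to some $f_0\in\cE$ outside a bounded set. Then for every $\eta>0$ there is $p\in\cE$ with
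\begin{align}\label{eq:W}
  |f(h)-p(h)|\le\eta\,\E^{-(\mu+1)h},\qquad h\ge0 .
\end{align}
To see this, approximate $\E^{(\mu+1)h}(f-f_0)(h)$ uniformly by a polynomial in $\E^{-h}$. It follows that every function on $[0,\infty)$ with finite norm $\norm{\cdot}_\mu$ is a limit of elements of $\cE$ in that norm.

The next lemma is the classical fixed point argument for Wiener--Hopf factorization near the identity, see~\cite{CG81}. Carrying it out in a finite-dimensional space keeps the factor rational and leaves us free to choose the norm.

\begin{lemma}\label{lem:WH}
Let $\xi_j,y_j\in\R^n$, $j\le N$, satisfy $\sum_jy_j\xi_j^\T=I$. Let $\cF\subset\cE$ be a finite-dimensional shift invariant space of $\R^n$-valued functions, with a norm such that
\[
  \int_0^\infty\norm{\sigma_uf_1}_\cF\,|f_2(u)|\D u\le\vartheta\norm{f_1}_\cF\norm{f_2}_\cF,\qquad f_1,f_2\in\cF .
\]
Put $\beta=N\vartheta\max_j|y_j|$. If $p_1,\dots,p_N\in\cF$ have norm at most $\rho$ and $8\beta\rho\le1$, then there are $q_j\in\cF$ with $\norm{q_j-p_j}_\cF\le4\beta\rho^2$ and
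\begin{align}\label{eq:WH}
  \sum_j[\xi_j\delta+q_j]=\sum_j\big(\xi_j\xi_j^\T\delta+p_j\xi_j^\T+\xi_j\widetilde p_j\big).
\end{align}
\end{lemma}

\begin{proof}
Consider the equations
\[
  q_j=p_j-\sum_i\int_0^\infty\langle q_i(u),y_j\rangle\,\sigma_uq_i\D u,\qquad j\le N .
\]
On the ball $\max_j\norm{q_j}_\cF\le2\rho$, the quadratic term has norm at most $4\beta\rho^2\le\rho/2$ and Lipschitz constant at most $4\beta\rho\le1/2$. So there is a solution in this ball. Multiplying by $\xi_j^\T$ and summing over $j$ gives $\sum_j(q_j\xi_j^\T+[q_j])=\sum_jp_j\xi_j^\T$ on $(0,\infty)$. This is~\eqref{eq:WH} on $(0,\infty)$. The atoms at $0$ agree, and both sides of~\eqref{eq:WH} are invariant under $f\mapsto\widetilde f$.
\end{proof}

\begin{lemma}\label{lem:C}
\begin{enumerate}
\item Let $g=m*(x\delta+q)$ be $\cK$-valued, where $q$ vanishes on $(-\infty,0)$ and $\norm{q}_\mu<\infty$. Then $[g]$ is a $\norm{\cdot}$-limit of elements $[g_\eta]\in\cR$ with strict $g_\eta$. In particular $[g]\in\cC$.
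\item There is $\eps_0>0$ such that $Y+\eps U\in\cC$ whenever $Y\in\cY$ and $\norm{Y}<\eps\eps_0$.
\item If $Y$ is rational and $Y-\eps U\in\cC$ for some $\eps>0$, then $Y\in\cR$.
\end{enumerate}
\end{lemma}

\begin{proof}
For i), choose $q_\eta\in\cE$ with $\norm{q-q_\eta}_\mu\le\eta$ and put $g_\eta=m*((x+2\eta z)\delta+q_\eta)$. By~\eqref{eq:mq} we have $g_\eta\ge\eta mz$, so $g_\eta$ is strict. Since $\Lambda[g]=xx^\T\delta+qx^\T+x\widetilde q+[q]$, we get $\norm{[g_\eta]-[g]}\to0$ as $\eta\to0$.

Next we show that, for small $\eps_0$, every rational $Y$ with $\norm{Y-U}\le\eps_0$ lies in $\cR$. Write $\Lambda Y=B\delta+E$. Let $\xi_j$ be the columns of $B^{1/2}(VV^\T)^{-1/2}V$ and put $y_j=B^{-1}\xi_j$. Then $\sum_j\xi_j\xi_j^\T=B$, $\sum_jy_j\xi_j^\T=I$ and $\xi_j=x_j+O(\eps_0)$. We apply Lemma~\ref{lem:WH} to $p_j=Ey_j\mathbf 1_{[0,\infty)}$ and $\cF=\cF(p_1,\dots,p_N)$ with the norm $\norm{\cdot}_\mu$, for which $\vartheta=1$. We obtain $q_j\in\cE$ with $\norm{q_j}_\mu=O(\eps_0)$ and $Y=\sum_j[m*(\xi_j\delta+q_j)]$. By~\eqref{eq:mq} these kernels are strict if $\eps_0$ is small.

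Part ii) follows, because every $Y$ of finite norm is a limit of rational elements. For iii), choose $R\in\cR$ with $\norm{Y-\eps U-R}\le\eps\eps_0$. Then $(Y-R)/\eps\in\cR$, and hence $Y\in\cR$.
\end{proof}

We now treat the two parts of $\Gamma_a=\psi_T\Gamma_a+\kappa_T\Gamma_a$ separately. The first one has infinite norm in general, so its slowly decaying terms must be matched exactly.

\begin{lemma}\label{lem:tail}
There is $C_1$ such that for all $T\ge1$ and $0\le a\le a_0$ we have $\psi_T\Gamma_a\in\cY$, $B(\psi_T\Gamma_a)=0$ and $\psi_T\Gamma_a+C_1T^{-2}U\in\cC$.
\end{lemma}

\begin{proof}
The distributional derivatives of $\Gamma_a$ of order less than $2r$ are bounded integrable functions. The derivative of order $2r$ is such a function plus a multiple of $\delta$. Since $\psi_T(0)=0$, it follows that $E_T=\Lambda(\psi_T\Gamma_a)$ is an integrable function. This proves the first two claims. By~\eqref{eq:psi} we have $|E_T|\le CT^{-2}$ on $[-h_0,h_0]$. On $[h_0,\infty)$ we have
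\[
  E_T=\sum_jf_jx_j^\T,\qquad f_j=\Lambda\big(\psi_T(k_j-aMx_j)\big).
\]
Put $w=\theta_Tk$ on $[h_0,\infty)$, and extend $w$ and $f_j$ to $[0,h_0]$ by their values at $h_0$. Then $c_0w\le f_j\le Cw$ by~\eqref{eq:a1}, and $w(h)\ge cT^{-2}\E^{-\mu h}z$ by~\eqref{eq:k}. Since $\psi_T=1$ outside a bounded set, \eqref{eq:W} provides $p_j\in\cE$ with
\begin{align}\label{eq:p}
  |p_j(h)-f_j(h)|\le T^{-2}\E^{-(\mu+1)h},\qquad\tfrac12c_0w(h)\le p_j(h)\le Cw(h),\qquad h\ge0 .
\end{align}
The function $k$ satisfies~\eqref{eq:ad} and decays exponentially, and $\theta_T(h+u)\le(1+u)^2\theta_T(h)$. Hence
\begin{align}\label{eq:w}
  w(h+u)\le C(1+u)^2w(h)\quad(h,u\ge0),\qquad\int_0^\infty(1+u)^2|w(u)|\D u\le CT^{-2}.
\end{align}

On $\cF=\cF(p_1,\dots,p_N)$ we use the norm
\[
  \norm{f}_\cF=\inf\{\lambda\ge0:\ \pm f(h)\le\lambda w(h)\text{ for all }h\ge0\},
\]
which is finite by~\eqref{eq:p} and~\eqref{eq:w}. It satisfies $\norm{\sigma_uf}_\cF\le C(1+u)^2\norm{f}_\cF$ and $|f(u)|\le C\norm{f}_\cF|w(u)|$. So the hypothesis of Lemma~\ref{lem:WH} holds with $\vartheta=CT^{-2}$.

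Let $\alpha=C_2/T$. We apply that lemma to the vectors $\xi_j=\alpha x_j$ and $y_j=\alpha^{-1}(VV^\T)^{-1}x_j$ and the functions $p_j/\alpha$. Here $\rho=C/\alpha$ and $\beta\rho\le CT^{-2}\alpha^{-2}=C/C_2^2$. For a large constant $C_2$ we obtain $q_j\in\cE$ with $\norm{q_j-p_j/\alpha}_\cF\le c_0/(2\alpha)$. By~\eqref{eq:p} the $q_j$ are $\cK$-valued. Thus $R=\sum_j[m*(\alpha x_j\delta+q_j)]$ belongs to $\cR$, and by~\eqref{eq:WH}
\[
  \Lambda\big(\psi_T\Gamma_a+\alpha^2U-R\big)=E_T-\sum_j\big(p_jx_j^\T+x_j\widetilde p_j\big).
\]
By~\eqref{eq:p} and the bound for $E_T$ on $[-h_0,h_0]$, the right-hand side is at most $CT^{-2}\E^{-(\mu+1)|h|}$ in modulus. Hence $\norm{\psi_T\Gamma_a+\alpha^2U-R}\le CT^{-2}$, and Lemma~\ref{lem:C}~ii) finishes the proof.
\end{proof}

\begin{lemma}\label{lem:bulk}
Let $H\colon\R^2\to\R^{n\times n}$ be continuous with compact support, and let all block matrices $(H(t_i,t_j))_{i,j}$ be symmetric and positive semi-definite. Suppose that $Y(h)=\int H(t+h,t)\D t$ belongs to $\cY$ and that $B(Y)\in\CP(\cK)$.
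\begin{enumerate}
\item For every $\eps>0$ there are finitely many $u_l\in C_c^\infty(\R;\R^n)$ such that $Y+\eps U-\sum_l[u_l]\in\cC$.
\item If $H$ is completely positive, then $Y\in\cC$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Lambda Y=B\delta+E$. Since $E$ has compact support, $\norm{Y}<\infty$. We first split off the high frequencies. For $\lambda>\mu$ put
\[
  e_\lambda(t)=\E^{-\lambda t}\mathbf 1_{t\ge0},\qquad\rho_\lambda=(\lambda^2-\mu^2)[e_\lambda],\qquad n_\lambda=m*\big(\delta-(\lambda-\mu)e_\lambda\big).
\]
The Fourier transform of $n_\lambda$ is $(1+\I\omega/\mu)^{1-r}\mu/(\lambda+\I\omega)$. Hence $n_\lambda\ge0$ and $[n_\lambda]=M-M*\rho_\lambda$, so that
\[
  Y=\rho_\lambda*Y+[n_\lambda]B+M*(E-\rho_\lambda*E).
\]
The second term lies in $\cC$ by Lemma~\ref{lem:C}~i), because $B\in\CP(\cK)$. The third term tends to $0$ as $\lambda\to\infty$, because $\rho_\lambda(h)=\frac{\lambda^2-\mu^2}{2\lambda}\E^{-\lambda|h|}$ is an approximate identity for $\norm{\cdot}_\mu$. For fixed $\lambda$, the first term is a limit of functions $[\phi]*Y$ with $0\le\phi\in C_c^\infty(\R)$, as we see by letting $\phi\to\sqrt{\lambda^2-\mu^2}\,e_\lambda$ in $\norm{\cdot}_\mu$.

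Next we discretize. For $\Delta>0$ consider the finitely supported measure
\[
  Y_\Delta=\Delta^2\sum_{i,j\in\mathbb Z}H(i\Delta,j\Delta)\,\delta_{(i-j)\Delta}.
\]
For $f\in C_c^\infty(\R)$, the Riemann sums $f*Y_\Delta$ converge uniformly to $f*Y$ as $\Delta\to0$, with supports in a fixed compact set. Taking $f=\Lambda[\phi]$ gives $\norm{[\phi]*Y_\Delta-[\phi]*Y}\to0$. Write $H(i\Delta,j\Delta)=\sum_lv_{li}v_{lj}^\T$ with finitely many non-zero $v_{li}\in\R^n$. Then
\begin{align}\label{eq:disc}
  [\phi]*Y_\Delta=\sum_l[u_l],\qquad u_l=\Delta\sum_i\phi(\cdot-i\Delta)\,v_{li}.
\end{align}
Thus $Y$ is a limit of functions $Y'+\sum_l[u_l]$ with $Y'\in\cC$, and Lemma~\ref{lem:C}~ii) gives~i).

In case ii) we can take $v_{li}\in\cK$. Then $u_l$ is $\cK$-valued, and after a translation it is supported in $(0,\infty)$. It equals $m*q$ with $q=(1+\mu^{-1}\mathrm d/\mathrm dt)^ru_l$. So $[u_l]\in\cC$ by Lemma~\ref{lem:C}~i), and hence $Y\in\cC$.
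\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
Put $a_1=a_0/3$ and fix $T_0\ge1$ with $C_1T_0^{-2}\le a_1$. By~\eqref{eq:a2} and Lemma~\ref{lem:tail}, we may apply Lemma~\ref{lem:bulk}~i) to $H(t,s)=\chi_{T_0}(t)\chi_{T_0}(s)\Gamma_{a_0}(t-s)$, for which $Y=\kappa_{T_0}\Gamma_{a_0}$. We obtain a finite sum $W=\sum_l[u_l]$, $u_l\in C_c^\infty$, with $\kappa_{T_0}\Gamma_{a_0}+a_1U-W\in\cC$. By Lemma~\ref{lem:tail}, also $\psi_{T_0}\Gamma_{a_0}+a_1U\in\cC$. Adding the two gives
\begin{align}\label{eq:minus}
  \Gamma-a_1U-W\in\cC .
\end{align}

By (C1) and convexity there is $b>0$ such that $\Gamma(t-s)+b\sum_lu_l(t)u_l(s)^\T$ is completely positive. So is its product $H$ with $\chi_T(t)\chi_T(s)$. For large $T$ we have $\chi_Tu_l=T^{-1/2}u_l$ for all $l$, and Lemma~\ref{lem:bulk}~ii) gives $\kappa_T\Gamma+bT^{-1}W\in\cC$. With Lemma~\ref{lem:tail} for $a=0$ we get
\begin{align}\label{eq:plus}
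  \Gamma+C_1T^{-2}U+bT^{-1}W\in\cC .
\end{align}
Adding $bT^{-1}$ times~\eqref{eq:minus} to~\eqref{eq:plus} eliminates $W$:
\[
  (1+bT^{-1})\,\Gamma-\big(a_1bT^{-1}-C_1T^{-2}\big)U\in\cC .
\]
The numbers $a_1$, $b$ and $C_1$ do not depend on $T$. For large $T$ we conclude that $\Gamma-\eps U\in\cC$ for some $\eps>0$. Lemma~\ref{lem:C}~iii) gives $\Gamma\in\cR$, and Proposition~\ref{prop:sums}~ii) provides the process.

Finally, the elements of $\cC$ are uniform limits of completely positive functions and hence completely positive. So $\Gamma-\eps U\in\cC$ implies (C1$'$) with $x=\sqrt\eps\,x_1$. Conversely, (C1$'$) implies (C1) by Lemma~\ref{lem:cp}~ii) applied to $g=m_\mu x$.
\end{proof}

\subsection{Consequences and examples}\label{sec:conseq}
In two common situations, condition (C3) can be read off directly.

\begin{lemma}\label{lem:C3}
Let $\Gamma$ be regular.
\begin{enumerate}
\item For $\cK=\R_+^n$, condition \textup{(C3)} holds if and only if there are $C$ and $h_0$ such that $0\le\Gamma_{ij}(h')\le C\,\Gamma_{il}(h)$ for all $i,j,l$ and $h'\ge h\ge h_0$.
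\item For any $\cK$, condition \textup{(C3)} holds if $h^{-l}\E^{\alpha h}\Gamma(h)\to v_1v_2^\T$ as $h\to\infty$, for some $l\ge0$, $\alpha>0$ and $v_1,v_2\in\Int\cK$.
\end{enumerate}
\end{lemma}

\begin{proof}
In i), condition (C3) makes each $\Gamma_{ij}(h)$ comparable to the $i$th coordinate of the sum of the $k_j(h)$ for large $h$, which gives the inequalities. For the converse in i) and for ii), we choose an invertible matrix $V$ with columns in $\Int\cK$ and let the $k_j$ be the columns of $\Gamma(V^\T)^{-1}$. In i) we add a small $\eta>0$ to all entries of the identity matrix. The entries of $\Gamma(V^\T)^{-1}$ are then comparable to those of $\Gamma$ for $h\ge h_0$. In ii) we choose columns with sum $v_2$, so that $h^{-l}\E^{\alpha h}k_j(h)\to v_1$.
\end{proof}

The next statement requires neither regularity nor strictness.

\begin{corollary}\label{cor:degenerate}
Let $\Gamma$ be an autocovariance with rational spectral density. Fix $S_1\in\Int\CP(\cK)$ and $\lambda>0$ with $\Gamma(h)=o(\E^{-\lambda h})$ as $h\to\infty$. The following are equivalent.
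\begin{enumerate}
\item For every $\eps>0$, the function $\Gamma(h)+\eps\E^{-\lambda|h|}S_1$ is the autocovariance of a $\cK$-valued causal MCARMA process.
\item $\Gamma$ is completely positive and $\lim_{|\omega|\to\infty}\omega^2\widehat\Gamma(\omega)\in\CP(\cK)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part i) implies ii) by Proposition~\ref{prop:nec}, on letting $\eps\to0$. Assume ii). Write $S_1=\sum_jx_jx_j^\T$ with $x_j\in\Int\cK$. The function in i) is regular with $r=1$ and satisfies (C1$'$) and (C2). It satisfies (C3) with $k_j(h)=\eps\E^{-\lambda h}x_j+\Gamma(h)S_1^{-1}x_j$.
\end{proof}

If approximation on bounded sets of lags is enough, complete positivity is the only constraint and one subordinator suffices.

\begin{proposition}\label{prop:closure}
A continuous function $\Gamma\colon\R\to\R^{n\times n}$ is a locally uniform limit of autocovariances of $\cK$-valued MCARMA processes if and only if it is completely positive. The approximating processes can be chosen causal, strictly $\cK$-valued and driven by a single subordinator.
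\end{proposition}

\begin{proof}
Necessity follows from Proposition~\ref{prop:nec}. Let $\Gamma$ be completely positive. It is a locally uniform limit of functions $[\phi]*(\kappa_T\Gamma)$ with $0\le\phi\in C_c^\infty(\R)$. The discretization~\eqref{eq:disc} approximates these uniformly by sums $\sum_l[u_l]$ with $\cK$-valued $u_l\in C_c^\infty$. For large $R$, the function $u=\sum_{l\ge1}u_l(\cdot-lR)$ is supported in $(0,\infty)$, and $[u]=\sum_l[u_l]$ on a given bounded interval. The proof of Lemma~\ref{lem:C}~i), with $r=\mu=1$, approximates $[u]$ uniformly by $[g]$ with $g$ strict.
\end{proof}

The following two examples and Example~\ref{ex:C2} show that none of (C1)--(C3) follows from the other two.

\begin{example}
Let $\cK=\R_+$ and $\Gamma(h)=\E^{-\lambda|h|}(1+0.9\cos h)$ with $\lambda>0$. This function is positive and regular, and it satisfies (C2) and (C3). The Horn matrix $(\mathsf H_{ij})_{i,j\le5}$ has entries $-1$ if $i-j\equiv\pm1\pmod 5$ and $1$ otherwise. Its quadratic form is non-negative on $\R_+^5$, see~\cite{HN63}. For $t_j=2\pi j/5$ and $\lambda\to0$ we have
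\[
  \sum_{i,j}\mathsf H_{ij}\,\Gamma(t_i-t_j)\to5\big(1-0.9(\sqrt5-1)\big)<0 .
\]
So for small $\lambda$ the function $\Gamma$ is not completely positive, and non-negative MCARMA processes cannot even approximate it.
\end{example}

\begin{example}\label{ex:order}
Let $\cK=\R_+$ and consider the regular CARMA$(4,3)$ autocovariances
\[
  \gamma_a(h)=\E^{-|h|}(1+a\cos h)+\tau\E^{-3|h|/2},\qquad0<a\le1 .
\]
We claim that the following holds for a sufficiently large constant $\tau$.
\begin{enumerate}
\item All $\gamma_a$ satisfy (C1) and (C2).
\item For $a<1$, $\gamma_a$ belongs to a strictly $\R_+$-valued causal MCARMA process, whereas $\gamma_1$ belongs to no $\R_+$-valued MCARMA process.
\item The least state space dimension of an $\R_+$-valued causal model for $\gamma_a$ tends to infinity as $a\uparrow1$.
\end{enumerate}

For i), write $f(h)=\E^{-h}(1+\cos h)$ on $[0,\infty)$ as $\sum_{l\ge0}f_l$, using a smooth partition of unity. Here $f_0$ has compact support, and for $l\ge1$ the function $f_l\ge0$ is supported in $[l+1,l+3]$ and has $C^4$-norm $O(\E^{-l})$. Let $\phi$ be a smooth probability density supported in $[0,1]$. Put $\eta_l=\E^{-l/4}$, $\phi_l=\eta_l^{-1}\phi(\cdot/\eta_l)$ and
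\[
  P_l=\int f_l(v)\,[\phi_l+\phi_l(\cdot-v)]\D v=2\Big(\int f_l\Big)[\phi_l]+[\phi_l]*(f_l+\widetilde f_l),\qquad l\ge1 .
\]
Each $P_l$ is completely positive. Its first term is supported in $[-1,1]$ and has $C^2$-norm $O(\E^{-l}\eta_l^{-3})=O(\E^{-l/4})$. Since $[\phi_l]$ is an even probability density, $f_l-[\phi_l]*f_l$ has $C^2$-norm $O(\eta_l^2\E^{-l})=O(\E^{-3l/2})$, and it is supported in $[l,l+4]$. Hence $f-\sum_{l\ge1}P_l$ and its second derivative are $O(\E^{-3h/2})$ on $[0,\infty)$.

For large $\tau$, the function $F=f-\sum_lP_l+(\tau-1)\E^{-3h/2}$ is therefore convex on $[0,\infty)$ with limit $0$. Thus $F(|h|)=\int_0^\infty[\mathbf 1_{[0,v]}](h)F''(v)\D v$ is completely positive. It follows that $\gamma_a-\E^{-3|h|/2}$ is completely positive for $a=1$. This is clear for $a=0$, so it holds for all $a\in[0,1]$. Lemma~\ref{lem:cp}~ii) now gives (C1), and (C2) is trivial.

Part ii) follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:nec}~iii), because $\gamma_a$ is almost decreasing exactly when $a<1$.

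For iii), suppose that dimension $p$ suffices along a sequence $a\uparrow1$. By Proposition~\ref{prop:sums}~i) we have $\gamma_a=\sum_j[g_j]$ with $g_j(t)=\mathsf C\E^{t\mathsf A}b_j\ge0$ for $t\ge0$ and $b_j\in\R^p$. The sum depends on the $b_j$ only through $\sum_jb_jb_j^\T$, so $p(p+1)/2$ terms suffice by Carath\'eodory's theorem. Each $\widehat g_j$ is a quotient of polynomials of degree at most $p$, and $|\widehat g_j(\omega)|^2\le\widehat\gamma_a(\omega)\le C/(1+\omega^2)$. Normalize the joint coefficient vector of numerator and denominator and pass to a convergent subsequence. By the last bound the limiting denominator is not zero, and $\widehat g_j$ converges in $L^2$ to a rational function. The limiting kernels are non-negative elements of $\cE$ and represent $\gamma_1$. This contradicts~ii).
\end{example}

\begin{remark}
No easily computed test can be expected in place of complete positivity. For $\cK=\R_+^n$, the function $\E^{-|h|}S$ is attainable if and only if $S\in\CP(\cK)$, and deciding this is NP-hard~\cite{DG14}. In the applications below, (C1) follows from Lemma~\ref{lem:cp}~ii), because a non-causal representation is already known.
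\end{remark}

\section{Causal substitutes for non-causal volatility models}\label{sec:subst}

A \emph{causal substitute} for a stationary $\cK$-valued process is a $\cK$-valued causal MCARMA process with the same mean and autocovariance. We call it \emph{strict} if it is strictly $\cK$-valued. If the autocovariance is regular, then the mean lies in $\Int\cK$, since otherwise $\langle y,X_0\rangle=0$ for some $y\in\cK^*\setminus\{0\}$. By Proposition~\ref{prop:sums}~ii), a strict substitute then exists exactly when (C1)--(C3) hold.

\subsection{Non-negative CARMA processes}

\begin{theorem}\label{thm:scalar}
Let $X$ be a possibly non-causal univariate CARMA process with kernel $G\ge0$, driven by a square-integrable subordinator. Assume that its spectral density has no real zero and that $G$ is positive on arbitrarily long intervals. Then $X$ has a causal substitute that is a finite sum of independent non-negative causal CARMA processes.
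\end{theorem}

\begin{proof}
The autocovariance is a positive multiple of $[G]$, and it is regular. It satisfies (C1) by Lemma~\ref{lem:cp}~ii) and (C3) by Proposition~\ref{prop:nec}~iii). Condition (C2) is empty for $n=1$.
\end{proof}

\subsection{Well-balanced Ornstein--Uhlenbeck processes}
Let $A$ be an $n\times n$ matrix whose eigenvalues have positive real parts and for which $\E^{-tA}\cK\subset\cK$ for $t\ge0$. Let $L$ be a square-integrable $\cK$-increasing L\'evy process with L\'evy measure $\nu$ and covariance $Q=\int xx^\T\nu(\mathrm dx)\in\CP(\cK)$. The \emph{well-balanced OU process} of~\cite{SW11,BK23} is
\begin{align}\label{eq:wb}
  X_t=\int_\R\E^{-|t-s|A}\D L_s .
\end{align}
On $\MS_d^+$ the standard choice of drift is the Lyapunov operator $Ax=ax+xa^\T$, see~\cite{PS09}.

\begin{theorem}\label{thm:wb}
Let $X$ be given by~\eqref{eq:wb} with non-singular $Q$.
\begin{enumerate}
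\item Let $\cK=\MS_d^+$ and $Ax=ax+xa^\T$. If $a$ has two eigenvalues with different real parts, then $X$ has no causal substitute.
\item For any $\cK$, there is no causal substitute if $AQA^\T\notin\CP(\cK)$.
\item Suppose that $A$ has an algebraically simple real eigenvalue $\alpha$ with an eigenvector $v\in\Int\cK$, and that all other eigenvalues have real part larger than $\alpha$. Then $X$ has a strict causal substitute if and only if $AQA^\T\in\Int\CP(\cK)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For i), let $v_1,v_2\in\mathbb C^d$ be eigenvectors of $a^\T$ whose eigenvalues have real parts $\alpha_1/2>\alpha_2/2$. Then $y_i=\Re(v_iv_i^*)$ lies in $\MS_d^+=\cK^*$, and $A^\T y_i=a^\T y_i+y_ia=\alpha_iy_i$. Hence
\[
  \langle y_i,\Gamma(h)y_j\rangle=\langle y_i,Qy_j\rangle\int_\R\E^{-\alpha_i|u+h|}\E^{-\alpha_j|u|}\D u .
\]
By the Cauchy--Schwarz inequality,
\[
  \langle y_1,Qy_2\rangle=\int(v_1^*xv_1)(v_2^*xv_2)\,\nu(\mathrm dx)\ge\int|v_1^*xv_2|^2\,\nu(\mathrm dx).
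\]
The last integral is positive, because $x\mapsto v_1^*xv_2$ is a non-zero linear map on $\MS_d$ and $Q$ is non-singular. So $\langle y_1,\Gamma(h)y_2\rangle\ge c\,\E^{-\alpha_2h}$, whereas $\langle y_1,\Gamma(h)y_1\rangle=O(h\E^{-\alpha_1h})$ as $h\to\infty$. By Proposition~\ref{prop:nec}~ii), this is impossible for an $\MS_d^+$-valued causal MCARMA process.

The kernel in~\eqref{eq:wb} has Fourier transform $2A(A^2+\omega^2)^{-1}$. Hence $\Gamma$ is regular with $r=2$ and $S=4AQA^\T$, and Proposition~\ref{prop:nec}~i) gives~ii).

For iii) it remains to check (C1) and (C3). We have $\E^{-tA}=\E^{-\alpha t}(vw^\T+O(\E^{-\eta t}))$ for some $w\in\cK^*\setminus\{0\}$ and $\eta>0$. Write $Q=\sum_jx_jx_j^\T$ with $x_j\in\cK$, so that $\Gamma=\sum_j[\E^{-|\cdot|A}x_j]$. Since $Q$ is non-singular, $\langle w,x_j\rangle>0$ for some $j$. The corresponding kernel lies in $\Int\cK$ for large $t$, which gives (C1). In $\Gamma(h)=\int\E^{-|u+h|A}Q\E^{-|u|A^\T}\D u$, the range $-h<u<0$ contributes $\E^{-\alpha h}(h\langle w,Qw\rangle vv^\T+O(1))$ and the rest is $O(\E^{-\alpha h})$. So (C3) holds by Lemma~\ref{lem:C3}~ii).
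\end{proof}

\begin{example}\label{ex:C2}
Let $\cK=\R_+^2$ and $A=\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$, so that part iii) applies with $v=(1,1)^\T$. For independent subordinators with $Q=I$, conditions (C1) and (C3) hold. But $AQA^\T$ has off-diagonal entries $-4$, so there is no causal substitute. On the other hand, $A^{-1}$ has positive entries. Thus $Q=A^{-1}S_1A^{-1}$ is an admissible noise covariance for every $S_1\in\Int\CP(\cK)$, and for these $Q$ a strict causal substitute exists.
\end{example}

\appendix
\section{Proofs for Section~\ref{sec:prelim}}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:sums}]
Let $L$ have Gaussian covariance $\Sigma$ and L\'evy measure $\nu$. Then $X_0$ is infinitely divisible. Its Gaussian covariance is $\int G\Sigma G^\T\D t$, and its L\'evy measure is the image of $\mathrm dt\otimes\nu$ under $(t,x)\mapsto G(t)x$, restricted to $\R^n\setminus\{0\}$. A non-negative infinitely divisible random variable has no Gaussian part and no L\'evy measure on $(-\infty,0)$, see~\cite[Section~24]{Sat99}. We apply this to $\langle y,X_0\rangle$ for $y$ in a countable dense subset of $\cK^*$. It follows that $G\Sigma=0$ almost everywhere. Since $G$ is piecewise continuous, it also follows that $\nu$ is carried by the closed convex cone $\cW=\{x:Gx\text{ is }\cK\text{-valued}\}$. Hence $\int xx^\T\nu(\mathrm dx)=\sum_jx_jx_j^\T$ with $x_j\in\cW$, and $\Gamma=\sum_j[Gx_j]$.

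If $G$ has columns $g_j$ and the components $L^j$ are independent, then $\Gamma=\sum_j\operatorname{Var}(L^j_1)[g_j]$. This gives the first claim in~ii). Poisson processes with jump size $1/\eps$ and rate $\eps^2$ have variance $1$ and mean $\eps$ at time one. For small $\eps$, the prescribed mean thus exceeds the mean of $X$ by a vector $x\in\Int\cK$. We add the deterministic subordinator $t$ with the kernel $\E^{-t}x\mathbf 1_{t\ge0}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cp}]
The matrices $S=VV^\T$ described in i) form a convex set that is dense in $\CP(\cK)$. This set is open, because a symmetric $S_1$ near $S$ has the factor $S_1^{1/2}S^{-1/2}V$. An open convex set is the interior of its closure, and i) follows.

For ii), note that $[g](t-s)=\int g(t+v)g(s+v)^\T\D v$ is an integral of completely positive functions. Under the additional assumption, let $u\in C_c^\infty$ be given. There are $\eps>0$ and an interval $J$ of length one such that $g(t+v)\pm\eps u(t)\in\cK$ for all $t\in\R$ and $v\in J$. For $v\in J$ we replace $g(\cdot+v)$ by $g(\cdot+v)\pm\eps u$ and average over the two signs. This shows that $[g](t-s)+\eps^2u(t)u(s)^\T$ is completely positive.
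\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
The functions $u\mapsto\langle y,g(h+u)\rangle$ with $y\in\cK^*$ and $h\ge0$ are non-negative. They lie in one finite-dimensional space of analytic functions on $[0,\infty)$, on which $\sup|f|$ and $\int\phi|f|$ are equivalent norms. So the asserted inequality holds after applying any $y\in\cK^*$, with a constant independent of $y$, $h$ and $v$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
Write $\Gamma=\sum_j[g_j]$ as in Proposition~\ref{prop:sums}~i), omitting zero kernels. Complete positivity follows from Lemma~\ref{lem:cp}~ii). In the causal case, $(\I\omega)^{r_j}\widehat g_j(\omega)$ tends to the first non-zero derivative $\xi_j=g_j^{(r_j-1)}(0+)$, which lies in $\cK$. If $S$ exists, then $r_j\ge r$ for all $j$ and $S=\sum_{r_j=r}\xi_j\xi_j^\T$. This proves~i).

For the other two parts it suffices to consider $\Gamma=[g]$. In ii), put $f=\langle y,g\rangle\ge0$ and assume $f\ne0$, the other case being trivial. Lemma~\ref{lem:dom} for the cone $\R_+$ and $\phi=f$ gives $f(h+v)\le C[f](h)$ for $h,v\ge0$. Hence $|y^\T\Gamma(h')|\le\int f(h'+u)|g(u)|\D u\le C[f](h)=C\,y^\T\Gamma(h)y$.

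In iii), write $g(t)=f_1(t)+f_2(-t)$ with non-negative $f_1,f_2\in\cE$. For $h>0$ we have $[g](h)=[f_1](h)+[f_2](h)+f_1*f_2(h)$. The first two terms are almost decreasing by~ii). For the third we may assume $f_1,f_2\ne0$, and we put $F_i(t)=\sup_{s\ge t}f_i(s)$. The non-negative elements $\phi_i\in\cF(f_i)$ with supremum one form compact sets, and $\int_0^1\phi_1(1-u)\phi_2(u)\D u>0$ on them by analyticity. Therefore
\[
  \int_b^{b+1}f_1(h-u)f_2(u)\D u\ge c\,F_1(h-1-b)F_2(b),\qquad0\le b\le h-1 .
\]
Let $h'\ge h\ge1$, and let $b$ run through $0,1,\dots,\lfloor h\rfloor-1$ and $h-1$. The intervals $[b,b+1]$ cover $[0,h]$, and almost every point is covered at most twice. Splitting the convolution integral at $h$, we get
\[
  f_1*f_2(h')\le\sum_bF_1(h-1-b)F_2(b)+F_2(h)\int f_1 .
\]
The last term is at most a constant times the summand with $b=h-1$. Hence $f_1*f_2(h')\le C\,f_1*f_2(h)$.
\end{proof}

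\end{document}
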